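\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large\bf The Boundary of Consistent Estimation\\[3pt]
in the Jump-Diffusion CIR Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textit{Abstract:} A subcritical jump-diffusion CIR process with known
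coefficients is observed at integer times, and no moment condition is imposed on
its large jumps. We show that recurrence is the exact condition for consistent
estimation of its L\'evy density. A single estimator is strongly consistent in
$L^1((1\wedge z)dz)$ whenever the process is recurrent. If the process is
transient, any change of the density on a bounded set gives an equivalent law for
the whole infinite sample. We also find the asymptotic minimax risk, with its
constant, over classes of locally bounded variation whose envelope $k_R$ is
recurrent and eventually monotone, with $zk_R(z)$ regularly varying in $\log z$.
\end{quote}

\section{Introduction and main results}

Let $\beta,b,c>0$ be known constants. Adding positive jumps to the interest rate
model of Cox et al.\ (1985) gives the \textit{jump-diffusion CIR model}
\begin{equation}\label{sde}
dX(t)=b(\beta-X(t))dt+\sqrt{2cX(t)}\,dB(t)+\int_0^\infty zN(dt,dz).
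\end{equation}
Here $B$ is a Brownian motion and $N$ is an independent Poisson random measure
with intensity $k(z)dtdz$. The unknown L\'evy density $k$ belongs to
\[
\mathcal L_+:=\{k\geq0:\mu(k)<\infty\},\qquad \mu(dz):=(1\wedge z)dz .
\]
The solution is a continuous-state branching process with immigration; see Fu and
Li (2010) and Li (2011). Started at $x$, it satisfies, for $\re\lambda\geq0$,
\begin{equation}\label{lap}
\E^x e^{-\lambda X(t)}=(1+\sigma_t\lambda)^{-\theta}
\exp\Big\{-xv_t(\lambda)-\int_0^t\psi_k(v_s(\lambda))ds\Big\},
\end{equation}
where
\[
\theta=\frac{b\beta}{c},\quad \sigma_t=\frac cb(1-e^{-bt}),\quad
v_t(\lambda)=\frac{e^{-bt}\lambda}{1+\sigma_t\lambda},\quad
\psi_k(\lambda)=\int_0^\infty(1-e^{-\lambda z})k(z)dz .
\]
We write $\sigma=\sigma_1$ and $\T k(\lambda)=\int_0^1\psi_k(v_s(\lambda))ds$.

Xu (2013) considered the estimation of $k$ from $X_j=X(j)$, $0\leq j\leq n$, under
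the loss $\mu(|\hat k-k|)$. Given $R\geq1$ and an envelope $k_R\geq0$ with
$\mu(k_R)\leq R$, the parameter set in that paper is
\[
K_R:=\big\{k\mbox{ right-continuous}:\ 0\leq k\leq k_R,\
{\rm V}_i^{i+1}(k)\vee{\rm V}_{1/(i+1)}^{1/i}(k)\leq R\mbox{ for }i=1,2,\dots\big\},
\]
where ${\rm V}$ denotes total variation. Theorem~1.2 there asserts that a minimum
distance estimator is strongly consistent at every $k\in K_R$. The proof rests on
the convergence
\begin{equation}\label{xu}
\frac1n\sum_{j=1}^n(1+\sigma\lambda)^\theta
e^{-\lambda X_j+v_1(\lambda)X_{j-1}}\overset{\rm a.s.}\longrightarrow
e^{-\T k(\lambda)},\qquad\lambda>0,
\end{equation}
obtained from a stationary version of $X$. Such a version exists if and only if
\begin{equation}\label{logm}
\int_1^\infty k(z)\log z\,dz<\infty;
\end{equation}
see Li (2011, Theorem~3.20 and Corollary~3.21). Membership of $K_R$ does not imply
\eqref{logm}, and Proposition~\ref{p:xu} below shows that \eqref{xu} fails whenever
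\eqref{logm} does. We ask how far the consistency theorem can be extended if all
estimators are allowed, and how the risk behaves near that limit. The risk bound in
Xu (2013) is stated under an exponential moment condition and is not used here.

Related work on L\'evy densities at low frequency relies on independent increments
or on ergodicity. Neumann and Reiss (2009) treat L\'evy processes, Jongbloed et
al.\ (2005) treat stationary Ornstein--Uhlenbeck processes, and Belomestny (2011)
treats exponentially mixing affine models with more than two moments. Our estimator
uses the same general device of inverting an empirical transform. As in Karlsen and
Tj{\o}stheim (2001), the number of returns to a fixed set replaces the sample size.
The closest negative results concern Galton--Watson processes. Lockhart (1982) found
parameters that admit no consistent estimator in the supercritical case. Wei and
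Winnicki (1990) and Winnicki (1991) did so for processes with immigration in the
supercritical and the transient critical cases. We borrow their idea that the
fluctuations of a large population hide a bounded perturbation. In \eqref{sde},
however, the branching is always subcritical, and the obstruction comes from the tail
of the very function to be estimated. We know of no earlier result for this
situation.

Since there may be no stationary law, we fix $X(0)=x_0\geq0$ and let $\PP_k$ be the
law of $(X_j)_{j\geq0}$. For $1\leq n\leq\infty$ put
\begin{equation}\label{G}
\bar k(z)=\int_z^\infty k(y)dy,\qquad A_k(t)=\int_0^t\bar k(e^{bs})ds,\qquad
G_n(k)=\sum_{0\leq j<n}e^{-A_k(j)} .
\end{equation}
We call $k$ \textit{recurrent} if $G_\infty(k)=\infty$ and \textit{transient}
otherwise. By Lemma~\ref{l:A}, this is the test of Duhalde et al.\ (2014) for the
recurrence of $X$; Shiga (1990) found the same test for Ornstein--Uhlenbeck type
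processes. Condition \eqref{logm} is the stronger requirement $A_k(\infty)<\infty$.

Our estimator uses only transitions that start in $[0,1]$. Let $\tau_0=0$ and
$\tau_l=\inf\{j>\tau_{l-1}:X_j\leq1\}$. For $\re\lambda>0$ set
\[
W_l(\lambda)=(1+\sigma\lambda)^\theta
\exp\{-\lambda X_{\tau_l+1}+v_1(\lambda)X_{\tau_l}\},\qquad
L_m=\frac1m\sum_{l=1}^mW_l .
\]
Fix $\eps\in(0,1/2]$ and define
\begin{equation}\label{tune}
H=m^{1/(2\theta+8+12\eps)},\qquad\delta=H^{-\eps},\qquad S=[\delta,\delta H].
\end{equation}
With $Df(\lambda)=(b\lambda+c\lambda^2)f'(\lambda)$ and the truncated reciprocal
$\iota(w)=\overline w/(|w|^2\vee\delta^2)$, let
\[
\hat\psi_m(\lambda)=-\sum_{j=0}^\infty
(DL_m)(v_j(\lambda))\,\iota\big(L_m(v_j(\lambda))\big).
\]
Finally, take a probability density $\chi$ in the Schwartz class such that
$\hat\chi(u)=\int e^{-{\rm i}uy}\chi(y)dy$ vanishes outside $[-1,1]$, and put
\begin{equation}\label{est}
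\tilde k_m=\one_S\re\I\hat\psi_m,\qquad
\I g(z):=-\frac1{2\pi}\int_{-H}^He^{(1/H+{\rm i}u)z}g(1/H+{\rm i}u)\hat\chi(u/H)du .
\end{equation}
Let $\hat k_n=\tilde k_m$, where $m$ is the largest power of $2$ with $\tau_m<n$,
and let $\hat k_n=0$ if there is none. Our results are as follows.

\begin{theorem}\label{t:rec}
For every recurrent $k\in\mathcal L_+$, we have $\mu(|\hat k_n-k|)\to0$
$\PP_k$-almost surely.
\end{theorem}

\begin{theorem}\label{t:tr}
Let $k\in\mathcal L_+$ be transient. If $k'\in\mathcal L_+$ and
$\int_1^\infty z^\eta|k(z)-k'(z)|dz<\infty$ for some $\eta>0$, then $\PP_k$ and
$\PP_{k'}$ are equivalent. In particular, an estimator that converges to $k$ in
$\PP_k$-probability also converges to $k$ in $\PP_{k'}$-probability.
\end{theorem}

For the third theorem, consider the minimax risk over all estimators based on
$X_0,\dots,X_n$:
\[
\mathcal R_n:=\inf_{\hat k}\sup_{k\in K_R}\E_k[\mu(|\hat k-k|)] .
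\]

\begin{theorem}\label{t:mm}
Suppose that $k_R$ is recurrent, that it is nonincreasing and right-continuous on
some half-line, and that $y\mapsto e^yk_R(e^y)$ is regularly varying at infinity
with index $-1-p$, where $p>0$. Then
\begin{equation}\label{mm}
\mathcal R_n\sim\frac{(2\theta+8)^p}{2}\,\bar k_R\big(G_n(k_R)\big),\qquad n\to\infty .
\end{equation}
\end{theorem}

\begin{corollary}\label{c:iff}
For an arbitrary envelope, an estimator consistent at every point of $K_R$ exists if
and only if every element of $K_R$ is recurrent. If some element is transient, then
$\inf_n\mathcal R_n>0$.
\end{corollary}

\begin{example}
Let $k_R(z)=a/(z\log^2z)$ for all large $z$. Then $p=1$, $\bar k_R(z)=a/\log z$ for
large $z$, and $A_{k_R}(t)=(a/b)\log t+O(1)$. Hence
\[
\mathcal R_n\sim\frac{ab(\theta+4)}{(b-a)\log n}\quad\mbox{if }a<b,\qquad\qquad
\mathcal R_n\sim\frac{b(\theta+4)}{\log\log n}\quad\mbox{if }a=b .
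\]
If $a>b$, then $k_R\one_{[z_0,\infty)}$ is a transient element of $K_R$ for large
$z_0$. So no estimator is consistent on this class.
\end{example}

\begin{remark}
The recurrence test is unchanged by a rescaling of time. Thus Theorem~\ref{t:tr}
holds for every fixed sampling step, however small, although a continuous record
would show every jump. The test does not involve $c$ either, but the theorem needs
$c>0$. When $c=0$, the variables $X_j-e^{-b}X_{j-1}$ are i.i.d.\ and their law
determines $k$ by \eqref{tel}. Distinct densities then give singular laws even in
the transient case.
\end{remark}

Section~2 contains occupation estimates and the proof of Theorem~\ref{t:tr}.
Section~3 proves Theorem~\ref{t:rec}, Corollary~\ref{c:iff} and the upper bound in
\eqref{mm}. The matching lower bound is proved in Section~4.

\medskip
{\bf Notation:} Throughout the proofs, $k\leq k_*$ for a fixed $k_*\in\mathcal L_+$.
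We take $k_*=k$ for statements about one density and $k_*=k_R$ for statements about
$K_R$. Constants $C$ depend only on $\beta,b,c,x_0,k_*,R,\chi$ and on fixed auxiliary
exponents. The Feller diffusion $d\xi=-b\xi dt+\sqrt{2c\xi}\,dB$ has transition
kernel $Q_t(x,\cdot)$ on $[0,\infty)$ with Laplace transform $e^{-xv_t(\lambda)}$. We
write $fQ_t=\int f(z)Q_t(z,\cdot)dz$ and $\Lambda_f=\int_0^1fQ_s\,ds$. The total
variation norm of a signed measure is $\|\cdot\|$, and the total variation distance
of two laws is half the norm of their difference. Finally,
$\F_j=\sigma(X_0,\dots,X_j)$.

\section{Recurrence, transience and equivalence}

By \eqref{lap}, given $X_0=x$ we have
\begin{equation}\label{dec}
X_1\overset{\rm d}=\xi_x+\Gamma+Y_k
\end{equation}
with independent terms. The variable $\xi_x$ has law $Q_1(x,\cdot)$. It is a sum of
a Poisson$(\lambda_0x)$ number of independent exponential variables of mean
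$\sigma$, where $\lambda_0=e^{-b}/\sigma$. The variable $\Gamma$ has the gamma
density $\gamma$ with shape $\theta$ and scale $\sigma$. The variable $Y_k$ has
Laplace exponent $\T k(\lambda)=\int(1-e^{-\lambda y})\Lambda_k(dy)$.

Since $\psi_{k_*}(\lambda)=o(\lambda)$ at infinity and
$\int_0^1v_s(\lambda)ds=c^{-1}\log(1+\sigma\lambda)$, we have
\begin{equation}\label{olog}
\T k(\lambda)\leq\T k_*(\lambda)=o(\log\lambda),\qquad\lambda\to\infty .
\end{equation}
Take $\lambda$ large in
$\PP(\Gamma+Y_k\leq y)\geq\E e^{-\lambda(\Gamma+Y_k)}-e^{-\lambda y}$. This gives
\begin{equation}\label{small}
\inf_{k\leq k_*}\PP(\Gamma+Y_k\leq y)>0\qquad\mbox{for every }y>0 .
\end{equation}
As $\PP(\xi_x=0)>0$, it follows that the one-step transition density $p_k(x,\cdot)$
is positive on $(0,\infty)$. Thus the laws $\PP_k$ are equivalent on each $\F_n$.

\begin{lemma}\label{l:A}
For each $\lambda>0$ there is a constant $C_\lambda$ such that
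$\big|\int_0^t\psi_k(v_s(\lambda))ds-A_k(t)\big|\leq C_\lambda\mu(k)$ for all $t\geq0$.
\end{lemma}

\begin{proof}
We have $\lambda'\leq e^{bs}v_s(\lambda)\leq\lambda$ with
$\lambda'=b\lambda/(b+c\lambda)$. With $u=ze^{-bs}$,
\[
\big|1-e^{-zv_s(\lambda)}-\one_{\{z>e^{bs}\}}\big|
\leq\lambda u\one_{\{u\leq1\}}+e^{-\lambda'u}\one_{\{u>1\}} .
\]
Since $|ds|=du/(bu)$ and $0<u<z$, the integral of the right side over $s>0$ is at
most $C_\lambda(1\wedge z)$. Now integrate against $k(z)dz$.
\end{proof}

The next two lemmas show that $G_n(k)$ is the effective sample size.

\begin{lemma}\label{l:occ}
For every $\eta>0$ and $n\leq\infty$, we have
$\E_k\sum_{j<n}(1+X_j)^{-\eta}\leq CG_n(k)$.
\end{lemma}

\begin{proof}
We have $v_r(1)\leq e^{-br}$ and $v_s\circ v_r=v_{s+r}$. By \eqref{lap} and
Lemma~\ref{l:A},
\[
\PP_k(X_j\leq e^{br})\leq e\,\E_ke^{-v_r(1)X_j}
\leq Ce^{A_k(r)-A_k(r+j)}\leq Ce^{A_{k_*}(r)-A_k(j)} .
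\]
Moreover $(1+x)^{-\eta}\leq\sum_{r=0}^\infty e^{-\eta b(r-1)}\one_{\{x\leq e^{br}\}}$.
Since $A_{k_*}(r)=o(r)$, summing over $r$ and $j$ gives the claim.
\end{proof}

\begin{lemma}\label{l:ret}
For all $m,n\geq1$, we have $\PP_k(\tau_m\geq n)\leq Cm/G_n(k)$. In particular, if
$k$ is recurrent, all the $\tau_m$ are almost surely finite.
\end{lemma}

\begin{proof}
We adapt a renewal argument of Erickson (1973). Let $u_j=\PP^0(X_j\leq1)$, so
$u_0=1$. By \eqref{dec}, \eqref{small} and Lemma~\ref{l:A},
\[
u_{j+1}\geq\PP(\Gamma+Y_k\leq1)\,\E^0e^{-\lambda_0X_j}\geq C^{-1}e^{-A_k(j)} .
\]
Hence $\sum_{j<n}u_j\geq G_n(k)/C$.

Let $q_l(x)=\PP^x(\tau_1>l)$. The chain is stochastically monotone by \eqref{dec},
so $q_l$ is nondecreasing. Decomposing at the last visit to $[0,1]$ up to time $t$
gives $\sum_{j\leq t}u_jq_{t-j}(0)\leq1$. Summing over $0\leq t<2n$, we get
\[
\Big(\sum_{j<n}u_j\Big)\Big(\sum_{l\leq n}q_l(0)\Big)\leq2n .
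\]
Put $x_1=x_0\vee1$. Then $q_{l+1}(0)\geq\PP(\Gamma>x_1)q_l(x_1)$. Therefore, for
$x\leq x_1$,
\[
\E^x[\tau_1\wedge n]=\sum_{l<n}q_l(x)\leq Cn/G_n(k).
\]
The strong Markov property gives $\E_k[\tau_m\wedge n]\leq Cmn/G_n(k)$, and Markov's
inequality completes the proof.
\end{proof}

For two L\'evy densities $k$ and $k'$, define
\[
h(x)=h_{k,k'}(x):=\frac12\int_0^\infty\big(\sqrt{p_k(x,y)}-\sqrt{p_{k'}(x,y)}\big)^2dy .
\]

\begin{lemma}\label{l:far}
For $x\geq1$, we have $h(x)\leq C\big(x^{-1/2}+\psi_{|k-k'|}(x^{-1/2})\big)$.
\end{lemma}

\begin{proof}
It suffices to bound the total variation distance of the two transition laws, which
dominates $h(x)$. By passing through $k\wedge k'$, we may assume $k\leq k'$.

A gamma density with shape $l\geq1$ and scale $\sigma$ is unimodal and bounded by
$Cl^{-1/2}$. A shift by $y\geq0$ therefore moves it by at most $Cyl^{-1/2}$ in total
variation. If $N'$ is Poisson$(\lambda_0x)$, then
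$\E(1+N')^{-1}\leq1/(\lambda_0x)$. So the distance between the laws of $\xi_x$ and
$\xi_x+y$ is at most
\[
C(1+y)\E(1+N')^{-1/2}\leq C(1+y)x^{-1/2},
\]
and it is also at most $1$. Now $Y_{k'}$ is distributed as the independent sum of
$Y_k$ and $Y_{k'-k}$. By \eqref{dec}, the distance of the transition laws is at most
$C\big(x^{-1/2}+\E[1\wedge x^{-1/2}Y_{k'-k}]\big)$. Finally,
\[
\E[1\wedge\lambda Y_{k'-k}]\leq2\E[1-e^{-\lambda Y_{k'-k}}]
\leq2\T(k'-k)(\lambda)\leq2\psi_{k'-k}(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tr}]
We use the criterion of Kabanov, Liptser and Shiryaev; see Shiryaev (1996,
Chapter~VII, \S6, Theorem~4). For our locally equivalent laws it states that
$\PP_{k'}\ll\PP_k$ if and only if $\sum_jh(X_j)<\infty$ holds $\PP_{k'}$-almost
surely.

We may assume $\eta\leq1$. Then $\psi_{|k-k'|}(\lambda)=O(\lambda^\eta)$ as
$\lambda\to0$, and Lemma~\ref{l:far} shows that $(1+x)^{\eta/2}h(x)$ is bounded.
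Also
\[
\sup_t|A_k(t)-A_{k'}(t)|\leq\frac1b\int_1^\infty|k(z)-k'(z)|\log z\,dz<\infty,
\]
so $k'$ is transient as well. By Lemma~\ref{l:occ}, the series $\sum_jh(X_j)$ has
finite mean under both laws. The criterion gives absolute continuity in both
directions.
\end{proof}

The next result explains why the average in \eqref{xu} had to be replaced.

\begin{proposition}\label{p:xu}
If \eqref{logm} fails, then for each $\lambda>0$ the left side of \eqref{xu} almost
surely has no limit in $(0,\infty)$.
\end{proposition}

\begin{proof}
Let $U_j=e^{-\lambda X_j+v_1(\lambda)X_{j-1}}$. By \eqref{lap},
$\E_k[U_j^{1/2}\mid\F_{j-1}]\leq e^{-\rho X_{j-1}}$, where
$\rho=v_1(\lambda/2)-v_1(\lambda)/2>0$. Hence
$\sum_jU_j^{1/2}\one_{\{X_{j-1}\geq j\}}<\infty$ almost surely. In particular, for
large $j$, the inequality $X_{j-1}\geq j$ implies $U_j\leq1$, that is,
$X_j\geq\lambda^{-1}v_1(\lambda)X_{j-1}$.

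Since $A_k(\infty)=\infty$, Lemma~\ref{l:A} gives $\sum_j\T k(v_j(1))=\infty$. Thus
$\E\sum_j(1-e^{-v_j(1)Y_k})=\infty$. The last sum is at most $C(1+\log^+Y_k)$, so
$\E\log^+Y_k=\infty$. By \eqref{dec} and the conditional Borel--Cantelli lemma,
$\limsup_nn^{-1}\log X_n=\infty$ almost surely. Consequently there are infinitely
many $n$ such that $X_{j-1}\geq j$ for all $n<j\leq2n$. Along these $n$ we have
$\sum_{n<j\leq2n}U_j\to0$, which excludes a positive finite limit of the averages.
\end{proof}

\section{Consistency and upper risk bound}

In this section $k$ is recurrent, so all the $\tau_l$ are finite. Put $L=e^{-\T k}$.
By \eqref{lap} and the strong Markov property,
\[
\E_k[W_l\mid\F_{\tau_l}]=L,\qquad\E_k[DW_l\mid\F_{\tau_l}]=DL
\qquad\mbox{on }\{\re\lambda>0\}.
\]
Moreover, $W_l$ is $\F_{\tau_{l+1}}$-measurable. A direct computation gives
$Dv_s=-\partial_sv_s$. Hence
\begin{equation}\label{tel}
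-\frac{DL}{L}=D\T k=\psi_k-\psi_k\circ v_1,\qquad
\psi_k(\lambda)=-\sum_{j=0}^\infty\frac{DL}{L}(v_j(\lambda)).
\end{equation}
Without moment conditions this series can converge very slowly. For that reason we
estimate it without truncation.

\begin{lemma}\label{l:var}
There is $m_0$, the same for all recurrent $k\leq k_*$, such that
\[
\E_k\int_S|\I\hat\psi_m(z)-\I\psi_k(z)|dz\leq C\delta,\qquad m\geq m_0 .
\]
\end{lemma}

\begin{proof}
Fix $\lambda=1/H+{\rm i}u$ with $|u|\leq H$. Put $w_j=v_j(\lambda)$ and
$r_j=\re w_j>0$, so that $|w_j|\leq2H$. For $\re w\geq0$ we have
$|1-e^{-w}|\leq3(1-e^{-|w|})$, and therefore $|\T k(w_j)|\leq3\T k(2H)$. By
\eqref{olog}, $|L(w_j)|\geq\delta$ for all $j\geq0$ once $m\geq m_0$. The function
$\iota$ is bounded by $\delta^{-1}$, is $\delta^{-2}$-Lipschitz, and equals $1/w$ for
$|w|\geq\delta$. We shall use the formula
\[
DW_l(w)=(bw+cw^2)W_l(w)\Big(\frac{\theta\sigma}{1+\sigma w}-V_l+v_1'(w)X_{\tau_l}\Big),
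\qquad V_l:=X_{\tau_l+1},
\]
and the bounds $|v_1|\leq1/\sigma$ and $|v_1'|\leq1$ on the right half-plane. Let
$\|\cdot\|_2$ denote the norm of $L^2(\PP_k)$.

\textit{The term $j=0$.} We have $|W_l(\lambda)|\leq CH^\theta e^{-V_l/H}$, and so
$|DW_l(\lambda)|\leq CH^{\theta+3}$. By \eqref{tel}, $|DL(\lambda)|\leq CH$. Write
\[
DL_m\,\iota(L_m)-DL/L=(DL_m-DL)\iota(L_m)+DL\,(\iota(L_m)-\iota(L)).
\]
By orthogonality of martingale differences, the value of this expression at
$\lambda$ has norm at most $C\delta^{-2}H^{\theta+3}m^{-1/2}$.

\textit{The terms $j\geq1$.} Here $w_j=e^{-bj}/(\lambda^{-1}+\sigma_j)$ with
$\sigma\leq\sigma_j\leq c/b$. It follows that
\[
|w_j|\leq Ce^{-bj},\qquad|w_j|\leq CHr_j,\qquad
C^{-1}e^{-bj}r_1\leq r_j\leq Ce^{-bj}r_1 .
\]
The last inequalities give $\sum_{j\geq1}r_jye^{-r_jy}\leq C$ for all $y\geq0$. Hence
\begin{equation}\label{aj}
a_j(y):=|w_j|(1+ye^{-r_jy})\quad\mbox{satisfies}\quad
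\sum_{j\geq1}a_j(y)\leq CH,\qquad y\geq0 .
\end{equation}
We have $|W_l(w_j)|\leq C$ and $|DW_l(w_j)|\leq Ca_j(V_l)$. In particular, the series
defining $\hat\psi_m(\lambda)$ converges absolutely. The total error of the terms
$j\geq1$ is at most $|\Sigma_1|+\delta^{-2}\Sigma_2$, where
\[
\Sigma_1=\sum_{j\geq1}\frac{DL_m-DL}{L}(w_j),\qquad
\Sigma_2=\sum_{j\geq1}|DL_m(w_j)|\,|L_m(w_j)-L(w_j)| .
\]
By \eqref{aj}, $\Sigma_1$ is an average of $m$ martingale differences bounded by
$CH/\delta$. So $\|\Sigma_1\|_2\leq C\delta^{-1}Hm^{-1/2}$.

For $\Sigma_2$, note that $a_j(y+y')\leq(1+y')a_j(y)$ for $y'\geq0$, and that
$\E\xi_x\leq1$ for $x\leq1$. By \eqref{dec} and \eqref{aj},
\[
\E_k[a_j(V_l)\mid\F_{\tau_l}]\leq\alpha_j:=2\E a_j(\Gamma+Y_k),\qquad
\sum_{j\geq1}\alpha_j\leq CH .
\]
Split $\sum_{l'\leq m}(W_{l'}-L)(w_j)$ into the parts $l'<l$, $l'=l$ and $l'>l$. The
first part is $\F_{\tau_l}$-measurable and has absolute mean at most $C\sqrt m$. The
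second is bounded. The third has conditional absolute mean at most $C\sqrt m$ given
$\F_{\tau_{l+1}}$. Therefore
\[
\E_k\big[a_j(V_l)\,|L_m(w_j)-L(w_j)|\big]\leq C\alpha_jm^{-1/2},
\]
and $\E_k\Sigma_2\leq CHm^{-1/2}$. Since also $\Sigma_2\leq CH$, we get
$\|\Sigma_2\|_2\leq CHm^{-1/4}$.

Altogether,
$\|\hat\psi_m(\lambda)-\psi_k(\lambda)\|_2\leq C\delta^{-2}(H^{\theta+3}m^{-1/2}+Hm^{-1/4})$.
As $S\subset[0,H]$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int_S|\I g(z)|dz\leq C\Big(H\int_{-H}^H|g(1/H+{\rm i}u)|^2du\Big)^{1/2}.
\]
So the expectation in the lemma is at most
$C\delta^{-2}(H^{\theta+4}m^{-1/2}+H^2m^{-1/4})$. By \eqref{tune}, this is at most
$C\delta^{-2}(\delta^6+\delta^3)\leq C\delta$.
\end{proof}

\begin{lemma}\label{l:bias}
Let $B_m(k)=\int_S|\I\psi_k-k|d\mu+\int_0^\delta k\,d\mu$. Then $B_m(k)\to0$ for every
$k\in\mathcal L_+$, and $B_m(k)\leq C\delta$ uniformly in $k\in K_R$.
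\end{lemma}

\begin{proof}
Let $\chi_H(t)=H\chi(Ht)$ and $\Phi(t)=e^{t/H}\chi_H(t)$. By Fubini's theorem,
\[
\I\psi_k(z)=\int_0^\infty[\Phi(z-y)-\Phi(z)]k(y)dy .
\]
Put $k_H=k\one_{(\delta/2,2\delta H]}$ and $g_H(z)=(1\wedge z)k_H(z)$. Note that
$\bar k(\delta/2)\leq C/\delta$ and $\delta H\geq\sqrt H\geq1/\delta$. Since $\chi$ is
a Schwartz function, $|\Phi(t)|+|\Phi'(t)|\leq CH^{-3}$ whenever $t\leq H$ and
$|t|\geq\delta/2$. Use the bound on $\Phi'$ for $y\leq\delta/2$ and the bound on
$\Phi$ for the other terms. This gives $|\I\psi_k-\Phi*k_H|\leq CH^{-2}$ on $S$.

For $z\in S$ and $y>0$, we have $|(1\wedge z)e^{(z-y)/H}-(1\wedge y)|\leq C|z-y|$.
Hence
\[
\int_S\big|(1\wedge z)\Phi*k_H(z)-\chi_H*g_H(z)\big|dz
\leq C\bar k(\delta/2)/H\leq C\delta .
\]
It follows that
\[
B_m(k)\leq\|\chi_H*g_H-g_H\|_{L^1}+\int_0^\delta zk(z)dz+C\delta .
\]
Since $g_H\to(1\wedge z)k$ in $L^1$, the right side tends to zero.

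Now let $k\in K_R$. On each $[i,i+1]$, both the infimum and the variation of $k$ are
at most $R$, so $k\leq2R$ on $[1,\infty)$. The variation bounds near zero then give
$k(z)\leq3R/z$ on $(0,1]$. Thus $\int_0^\delta zk(z)dz\leq3R\delta$, and the variation
of $g_H$ on $\mathbb R$ is at most $C(\delta^{-1}+\delta H)\leq C\delta H$. The latter
bound implies $\|\chi_H*g_H-g_H\|_{L^1}\leq C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rec}]
We have
\[
\mu(|\tilde k_m-k|)\leq\int_S|\I\hat\psi_m-\I\psi_k|dz+B_m(k)+\bar k(\delta H).
\]
The values of $\delta$ are summable along the powers of $2$. By Lemma~\ref{l:var},
the first term tends to zero almost surely along that sequence. The other two terms
tend to zero as well. By Lemma~\ref{l:ret}, the index $m$ used by $\hat k_n$ tends to
infinity almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:iff}]
Sufficiency follows from Theorem~\ref{t:rec}. Conversely, let $k\in K_R$ be
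transient. Then $\mu(k)>0$ and $\liminf_{z\to\infty}k(z)=0$. So there is $z_0$ such
that $k>k(z_0)$ on a subset of $(0,z_0)$ of positive measure. Let $k'=k\wedge k(z_0)$
on $(0,z_0)$ and $k'=k$ on $[z_0,\infty)$. This operation does not increase the
variation on any interval, so $k'\in K_R$. By Theorem~\ref{t:tr}, no estimator is
consistent at both $k$ and $k'$. Moreover, for all $n$,
\[
\mathcal R_n\geq\tfrac12\mu(|k-k'|)\big(1-\tfrac12\|\PP_k-\PP_{k'}\|\big)>0.\qedhere
\]
\end{proof}

From now on the assumptions of Theorem~\ref{t:mm} are in force, and
$G=G_n(k_R)\to\infty$. By Karamata's theorem, $y\mapsto\bar k_R(e^y)$ is regularly
varying with index $-p$. The uniform convergence theorem (Bingham et al., 1987,
Chapter~1) then gives, for each $t>0$,
\begin{equation}\label{rv1}
\bar k_R(z_n)\sim t^{-p}\bar k_R(G)\quad\mbox{whenever }\log z_n\sim t\log G .
\end{equation}
It also gives, as $z\to\infty$,
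\begin{equation}\label{rv2}
zk_R(z)\to0,\qquad k_R(tz)/k_R(z)\to1/t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:mm}: upper bound]
Take $m=\lfloor G^{1-\eps}\rfloor$. Use the estimator
$\tilde k_m+\frac12k_R\one_{(\delta H,\infty)}$ if $\tau_m<n$, and $0$ otherwise.
Every $k\in K_R$ is recurrent and satisfies $G_n(k)\geq G$ and
$|k-k_R/2|\leq k_R/2$. By Lemmas~\ref{l:ret}, \ref{l:var} and \ref{l:bias}, for large
$n$,
\[
\mathcal R_n\leq\tfrac12\bar k_R(\delta H)+C\delta+CG^{-\eps}.
\]
The last two terms decay like powers of $G$. They are negligible compared with
$\bar k_R(G)=(\log G)^{-p+o(1)}$. By \eqref{tune} and \eqref{rv1},
\[
\limsup_{n\to\infty}\frac{\mathcal R_n}{\bar k_R(G)}
\leq\frac12\Big(\frac{2\theta+8+12\eps}{(1-\eps)^2}\Big)^p .
\]
Now let $\eps\to0$.
\end{proof}

\section{Lower risk bound}

We use Assouad's method (see Tsybakov, 2009), with perturbations that have many
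vanishing moments, as is usual in deconvolution. To obtain the exact constant, we
let the densities switch between $0$ and almost the full height of the envelope.

Fix $\eps\in(0,1/2]$ and an integer $M\geq2\theta+8$. Let
$g(y)=\prod_{l=1}^M(-1)^{\lfloor2^ly\rfloor}$ on $[0,1)$. This Walsh function takes
the values $\pm1$ and is orthogonal to all polynomials of degree less than $M$. Put
\[
i_1=\big\lceil G^{(1+\eps)/(2\theta+8)}\big\rceil,\qquad
i_2=\big\lceil G^{1/\eps}\big\rceil,\qquad\kappa_i=k_R(i+1).
\]
For each integer $i$ with $i_1\leq i<i_2$, divide $[i,i+1)$ into $i$ cells
$J=[z_J,z_J+1/i)$. Given signs $\omega=(\omega_J)$, define
\begin{equation}\label{cube}
k_\omega(z)=\begin{cases}
0,&z<i_1,\\
\frac12\kappa_i\big[1+\omega_Jg(i(z-z_J))\big],&z\in J\subset[i,i+1),\\
k_R(z),&z\geq i_2 .
\end{cases}
\end{equation}
We always take $n$ large. By \eqref{rv2}, we then have $\kappa_i\leq1/i$ and
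$k_\omega\in K_R$. The total mass $\nu=\int k_\omega(z)dz$ is at most $1$ and does not
depend on $\omega$. Since $\bar k_\omega=\bar k_R$ on $[i_2,\infty)$, we have
$A_{k_R}-A_{k_\omega}\leq A_{k_R}(b^{-1}\log i_2)=o(\log G)$. Thus, uniformly in
$\omega$,
\begin{equation}\label{Gom}
G_n(k_\omega)\leq G^{1+o(1)} .
\end{equation}

\begin{lemma}\label{l:low}
For $i_1\leq i<i_2$ and all $\omega$, we have
$\gamma*\Lambda_{k_\omega}\geq\kappa_i/C$ on $[i,i+2]$.
\end{lemma}

\begin{proof}
Start the Feller diffusion at $z\in[i,e^{b/4}i]$. Its mean at time $1/2$ is at most
$e^{-b/4}i$. By Markov's inequality, it hits $i-3/2$ before that time with
probability at least $1-e^{-b/8}$. While it is in $[i-2,i-1]$, its drift and its
quadratic variation rate are bounded by $Ci$. By Doob's inequality, it then stays in
this interval for a time $t_0/i$ with probability at least $1/2$, where $t_0>0$
depends only on $b$ and $c$. Hence
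\[
\int_0^1Q_s(z,[i-2,i-1])ds\geq\frac1{Ci}.
\]
For each integer $i'\geq i_1$, the integral of $k_\omega$ over $[i',i'+1)$ is at
least $k_R(i'+1)/2$. By \eqref{rv2}, its integral over $[i,e^{b/4}i]$ is at least
$i\kappa_i/C$. So $\Lambda_{k_\omega}([i-2,i-1])\geq\kappa_i/C$. The claim follows
because $\gamma$ is bounded away from zero on $[1,4]$.
\end{proof}

The next lemma is the source of the number $2\theta+8$.

\begin{lemma}\label{l:cell}
If $\omega$ and $\omega'$ differ only at one cell $J\subset[i,i+1)$, then
\[
h_{k_\omega,k_{\omega'}}(x)\leq C\min\{i^{-2\theta-8},(1+x)^{-1/2}\},\qquad x\geq0 .
\]
\end{lemma}

\begin{proof}
Write $k=k_\omega$, $k'=k_{\omega'}$ and $f=k'-k$. Since $\int z|f(z)|dz\leq C$ and
$h\leq1$, Lemma~\ref{l:far} gives the second bound. We prove the first in three steps.

\textit{Step 1: reduction to one jump.} The variables $Y_k$ and $Y_{k'}$ are sums of
a Poisson$(\nu)$ number $N'$ of independent terms, with laws $\Lambda_k/\nu$ and
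$\Lambda_{k'}/\nu$. The Hellinger distance does not increase under convolution with
a probability measure. Given $N'$, replace the terms in \eqref{dec} one at a time. By
the triangle inequality, the conditional Hellinger distance is at most $N'$ times that
between $\gamma*\Lambda_k/\nu$ and $\gamma*\Lambda_{k'}/\nu$. The squared distance is
jointly convex, and $\E[N'^2]\leq2\nu$. Hence
\begin{equation}\label{one}
h(x)\leq\int_0^\infty\big(\sqrt{\gamma*\Lambda_k}-\sqrt{\gamma*\Lambda_{k'}}\big)^2dy .
\end{equation}

\textit{Step 2: the effect of branching.} Let $f_0=f$ and
$f_{l+1}(z)=\int_0^zf_l(y)dy$. For $l\leq M$, the vanishing moments of $g$ imply that
$f_l$ vanishes outside $J$, and $|f_l|\leq\kappa_ii^{-l}$. Define
\[
u=\frac1c\sum_{l=0}^{M-2}(-b/c)^lf_{l+2},\qquad F(z)=\frac{u(z)}z .
\]
Then $|F|\leq C\kappa_ii^{-3}$ and $cu''+bu'=f-(-b/c)^{M-1}f_{M-1}$. The function
$\varphi(s,z)=e^{-zv_s(\lambda)}$ satisfies
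$\partial_s\varphi=z(c\partial_z^2\varphi-b\partial_z\varphi)$. Integrating by parts
in $z$ and comparing Laplace transforms gives $FQ_1-F=\Lambda_{cu''+bu'}$. Thus
\begin{equation}\label{lamf}
\Lambda_f=-F+FQ_1+(-b/c)^{M-1}\Lambda_{f_{M-1}} .
\end{equation}
Let $\varphi$ now be any function that is smooth on the closure of $J$. Integrate the
term containing $f_{l+2}$ by parts $M-2-l$ times. This yields
\begin{equation}\label{ibp}
\Big|\int F\varphi\,dz\Big|\leq C\kappa_ii^{-M-2}\max_{l\leq M-2}\sup_J|\varphi^{(l)}| .
\end{equation}
If $|\varphi_0|\leq1$, then
$Q_1\varphi_0(z)=e^{-\lambda_0z}\sum_{r\geq0}c_r(\lambda_0z)^r/r!$ with $|c_r|\leq1$.
Its $l$-th derivative is therefore bounded by $(2\lambda_0)^l$. So \eqref{ibp} gives
$\|FQ_1\|\leq Ci^{-M}$. Also $\|\Lambda_{f_{M-1}}\|\leq\kappa_ii^{-M}$. By
\eqref{lamf},
\begin{equation}\label{rem}
\|\Lambda_f+F\|\leq Ci^{-M}.
\end{equation}

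\textit{Step 3: the effect of the gamma noise.} The function $\gamma*F$ vanishes to
the left of $z_J$. For $0\leq t\leq2/i$,
\[
|\gamma*F(z_J+t)|\leq\PP(\Gamma\leq2/i)\sup|F|\leq C\kappa_ii^{-\theta-3}.
\]
For $l\leq M-2$, we have $|\gamma^{(l)}(t)|\leq Ct^{\theta+1-M}$ when $t\leq1$, and
$|\gamma^{(l)}(t)|\leq Ce^{-t/(2\sigma)}$ when $t\geq1/2$. So \eqref{ibp} gives
\[
|\gamma*F(z_J+t)|\leq\begin{cases}
C\kappa_ii^{-\theta-3}(it)^{\theta+1-M},&2/i\leq t\leq1,\\
Ci^{-M}e^{-t/(2\sigma)},&t>1 .
\end{cases}
\]
Write $\gamma*\Lambda_f=e_1+e_2$ with $e_1=-(\gamma*F)\one_{[z_J,z_J+1]}$. These
bounds and \eqref{rem} show that
\[
\int e_1^2\,dy\leq C\kappa_i^2i^{-2\theta-7},\qquad\int|e_2|\,dy\leq Ci^{-M}.
\]
For $a,a'>0$ we have $(\sqrt a-\sqrt{a'})^2\leq\min\{|a'-a|,(a'-a)^2/a\}$. If
$a'-a=e_1+e_2$, this is at most $4e_1^2/a+2|e_2|$. Apply this in \eqref{one} with
$a=\gamma*\Lambda_k$. By Lemma~\ref{l:low},
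\[
h(x)\leq C\kappa_ii^{-2\theta-7}+Ci^{-M}\leq Ci^{-2\theta-8}.\qedhere
\]
\end{proof}

To pass from one transition to the whole sample, we use a simple form of an
inequality of Kabanov et al.\ (1986). Let $d_n(k,k')$ be the total variation distance
between $\PP_k$ and $\PP_{k'}$ on $\F_n$.

\begin{lemma}\label{l:tv}
For $0<s<1$, we have $d_n(k,k')\leq\sqrt{2s}+s^{-1}\E_k\sum_{j<n}h(X_j)$.
\end{lemma}

\begin{proof}
Let $Z_j$ be the density of $\PP_{k'}$ with respect to $\PP_k$ on $\F_j$, and let
$\zeta=n\wedge\inf\{j:\sum_{l\leq j}h(X_l)>s\}$. Under $\PP_k$, the process
$Z_j^{1/2}/\prod_{l<j}(1-h(X_l))$ is a martingale with mean one. At time $\zeta$ the
product is at least $1-s$, so $\E_kZ_\zeta^{1/2}\geq1-s$. By the Cauchy--Schwarz
inequality, $\E_k(1-Z_\zeta)^+=\frac12\E_k|1-Z_\zeta|\leq\sqrt{2s}$. Hence
\[
d_n(k,k')=\E_k(1-Z_n)^+\leq\sqrt{2s}+\PP_k(\zeta<n),
\]
and Markov's inequality bounds the last term.
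\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mm}: lower bound]
Choose $\eta\in(0,1)$ with $(1+\eps)(1-\eta)>1$. If $\omega$ and $\omega'$ differ at
one cell, Lemma~\ref{l:cell} and the choice of $i_1$ give
\[
h(x)\leq CG^{-(1+\eps)(1-\eta)}(1+x)^{-\eta/2}.
\]
By Lemma~\ref{l:occ} and \eqref{Gom}, $\E_{k_\omega}\sum_{j<n}h(X_j)\to0$. By
Lemma~\ref{l:tv}, $d_n(k_\omega,k_{\omega'})\to0$. Both limits are uniform over all
such pairs.

If the cell is $J\subset[i,i+1)$, then $\int_J|k_\omega-k_{\omega'}|d\mu=\kappa_i/i$.
So every estimator $\hat k$ satisfies
\[
\E_{k_\omega}\int_J|\hat k-k_\omega|d\mu+\E_{k_{\omega'}}\int_J|\hat k-k_{\omega'}|d\mu
\geq\frac{\kappa_i}{i}\big(1-d_n(k_\omega,k_{\omega'})\big).
\]
Average over $\omega$ and sum over the cells. Since $k_R$ is nonincreasing on
$[i_1,\infty)$,
\[
\mathcal R_n\geq\frac{1-o(1)}2\sum_{i_1\leq i<i_2}\kappa_i
\geq\frac{1-o(1)}2\big[\bar k_R(i_1+1)-\bar k_R(i_2+1)\big].
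\]
By \eqref{rv1},
\[
\liminf_{n\to\infty}\frac{\mathcal R_n}{\bar k_R(G)}
\geq\frac12\Big[\Big(\frac{2\theta+8}{1+\eps}\Big)^p-\eps^p\Big].
\]
Letting $\eps\to0$ completes the proof of \eqref{mm}.
\end{proof}

\end{document}
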